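# Counting the Stationary Points of Stochastic Policy Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy gradient estimator uses trajectories drawn from the policy at which it is evaluated, so its data change with the parameter. We ask how many stationary points it has. The expected number does not depend on how the batches at different parameters are coupled. For tabular softmax policies with generic positive rewards, the population objective has no stationary point. We show that the expected number of empirical ones nevertheless converges, as the batch size $n$ grows, to an explicit positive constant given by branching processes. Under fixed Gumbel-max seeds and at polynomial sample size, the number near a deterministic policy is, with high probability, a product of $d=|\mathcal S|(|\mathcal A|-1)$ independent geometric variables, and all these points are attracting. For REINFORCE with horizon $H$ in an ergodic MDP, the number is of order $H^d$, so it diverges like $(\log n)^d$ under the usual truncation. For general parametrizations, we show that the one-to-one correspondence with population stationary points can fail under every coupling.

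**Keywords:** Reinforcement Learning · Policy Gradient · Optimization Landscape · Branching Processes.

## 1 Introduction

Policy gradient methods improve a policy by following a sampled gradient of its value [2,3]. The population landscape of the tabular softmax parametrization is well understood. Exact gradient ascent converges to an optimal policy [4,5], although it may take exponentially long [6]. In supervised learning, facts about the population landscape can be transferred to the sample. Under regularity conditions, the non-degenerate stationary points of the empirical and population risks are in one-to-one correspondence [7]. Liu [1] states the analogous correspondence for the REINFORCE estimator.

That analysis holds the trajectories fixed as the parameter $\theta$ varies, while also treating them as drawn from $\pi_\theta$. For an on-policy estimator, each $\theta$ needs its own batch, and the empirical gradient becomes a function of $\theta$ only after these batches are coupled. Fixing the random seeds of the simulator, as in PEGASUS [8], is one coupling. Sampling independently at every $\theta$ is another. This leaves a basic question open: *how many stationary points does the on-policy empirical gradient have?*

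We observe that the expected number is the same for every coupling, and we compute its limit. For tabular softmax, the main example in [1], stationary points persist near every deterministic policy, including the worst one, although the population has none (Theorem 1). Near a non-degenerate population stationary point of a general parametrization, the limit is a ratio of determinants that can be smaller than one (Theorem 2). Our main result gives the distribution of the tabular count under fixed seeds at a finite sample size (Theorem 3). When the horizon grows with $n$, as the truncation bounds in [1] require, more samples produce more stationary points.

The closest mathematical work that we know lies outside reinforcement learning. Nutz, San Martin and Tan [9] analyze the expected number of $n$-player equilibria near a mean field equilibrium, which is a scalar fixed-point problem. Related counts are known for crossings of empirical distribution functions [10,11] and for random Boolean networks [12]. Our one-dimensional building block, Lemma 3(b,c), is classical fluctuation theory [10,13]. The sum in Lemma 1 is a Shtarkov sum [14] for an estimator other than maximum likelihood, an object used in [15] to bound excess risk. We are not aware of an earlier count for policy gradients.

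## 2 Preliminaries

Consider a finite Markov decision process (MDP) $(\mathcal S,\mathcal A,\mathcal P,r,\gamma,\rho)$ with $|\mathcal A|\ge2$, rewards in $[0,1]$ and $\gamma\in(0,1)$. Fix a horizon $H$. Let $\mathcal T$ be the set of trajectories $\tau=(s_0,a_0,\dots,s_{H-1},a_{H-1})$ for which

$$w(\tau):=\rho(s_0)\prod_{t<H-1}\mathcal P(s_{t+1}|s_t,a_t)>0 .$$

A policy $\pi$ induces the law $p_\pi(\tau)=w(\tau)\prod_t\pi(a_t|s_t)$. Parametrized policies $\pi_\theta$ are strictly positive and $C^3$ in $\theta$, and we write $p_\theta=p_{\pi_\theta}$. For $q\in\mathbb R^{\mathcal T}$ let $\langle q,F\rangle=\sum_\tau q(\tau)F(\tau)$.

The objective is $V(\theta)=\langle p_\theta,R\rangle$ with $R=\sum_{t<H}\gamma^tr(s_t,a_t)$. We use the truncated objective so that truncation bias plays no role. Define

$$\ell(\tau,\theta)=\sum_{t<H}W_t(\tau)\log\pi_\theta(a_t|s_t),\qquad G(q,\theta)=\langle q,\nabla_\theta\ell(\cdot,\theta)\rangle .$$

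Here either $W_t=R$ (REINFORCE [2]) or $W_t=\sum_{t\le u<H}\gamma^ur(s_u,a_u)$ (reward-to-go [3]). In both cases $G(p_\theta,\theta)=\nabla V(\theta)$.

**Definition 1 (Sampling scheme).** A sampling scheme is a family of random batches on one probability space, one batch for each $\theta$, such that the batch at $\theta$ consists of $n$ independent draws from $p_\theta$. We write $\hat q(\theta)$ for its *type*, that is, its empirical distribution.

**Definition 2 (Empirical stationary point).** A point $\theta$ is stationary if $G(q,\theta)=0$ for $q=\hat q(\theta)$. It is non-degenerate if, in addition, $\nabla_\theta G(q,\theta)$ is invertible, and $\zeta$-non-degenerate if all eigenvalues of this matrix have modulus at least $\zeta$. We write $N_n(U)$ and $N_n^\zeta(U)$ for the numbers of points of these two kinds in $U$.

For REINFORCE, $G$ and $\nabla_\theta G$ are the empirical gradient and Hessian of [1, Eq. (4) and Lemma 6].

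Let $\mathrm{Mult}(q;p)$ be the probability that $n$ draws from $p$ have type $q$. There are at most $(n+1)^{|\mathcal T|}$ types, and by Pinsker's inequality

$$\mathrm{Mult}(q;p)=\mathrm{Mult}(q;q)\,e^{-n\,\mathrm{KL}(q\|p)}\le e^{-n\|q-p\|^2/2}. \tag{1}$$

**Lemma 1.** *Let $\mathcal Z(q)$ be the set of non-degenerate zeros of $G(q,\cdot)$. For every sampling scheme and every set $U$,*

$$\mathbb E N_n(U)=\sum_{q}\ \sum_{\theta\in\mathcal Z(q)\cap U}\mathrm{Mult}(q;p_\theta).$$

*The same holds for $N_n^\zeta$ with $\zeta$-non-degenerate zeros.*

*Proof.* Each $\mathcal Z(q)$ is deterministic and discrete, hence countable. Take expectations in $N_n(U)=\sum_q\sum_{\theta\in\mathcal Z(q)\cap U}\mathbf 1\{\hat q(\theta)=q\}$. □

## 3 Counting Results

Except in Section 3.2 and Appendix C, the policy is tabular softmax. We pin one logit per state to zero. Then $\theta\in\mathbb R^d$, with $d=|\mathcal S|(|\mathcal A|-1)$, is identified with a point $\pi$ in the interior $\Pi^\circ$ of the policy polytope $\Pi$. For $U\subseteq\Pi$, $N_n(U)$ counts points of $U\cap\Pi^\circ$.

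**Assumption 1.** *All rewards $r(s,a)$ and all initial probabilities $\rho(s)$ are positive.*

Let $M_{sa}(\tau)=\sum_tW_t\mathbf 1\{s_t=s,a_t=a\}$ and $M_s=\sum_aM_{sa}$. Then

$$G_{sa}(q,\pi)=\langle q,M_{sa}\rangle-\pi(a|s)\langle q,M_s\rangle. \tag{2}$$

These expressions sum to zero over $a$, so pinning a logit removes no equation. The matrix $\nabla_\theta G$ is block diagonal. Its block for state $s$ is $-\langle q,M_s\rangle(\mathrm{Diag}\,\pi(\cdot|s)-\pi(\cdot|s)\pi(\cdot|s)^\top)$ with the pinned row and column deleted. It is therefore negative definite if the batch visits every state, and singular otherwise. In the first case, the only candidate zero is the reward-weighted frequency, which is the update of the EM approach to policy search [16]:

$$T(q)(a|s)=\langle q,M_{sa}\rangle/\langle q,M_s\rangle .$$

For $\pi\in\Pi$, let $A^\pi_h$ be the $h$-step advantage function, and put

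$$b_s(\pi)=\langle p_\pi,M_s\rangle>0,\qquad \alpha_{sa}(\pi)=\sum_{t<H}\gamma^t\,\mathbb P_\pi(s_t=s)\,A^\pi_{H-t}(s,a).$$

The policy gradient theorem gives $\partial V/\partial\theta(s,a)=\pi(a|s)\alpha_{sa}(\pi)$. By (2) and continuity,

$$\langle p_\pi,M_{sa}\rangle=\pi(a|s)\big(b_s(\pi)+\alpha_{sa}(\pi)\big)\quad\text{for all }\pi\in\Pi. \tag{3}$$

For a deterministic policy $\sigma$, let $\mathcal J_\sigma=\{(s,a):a\ne\sigma(s)\}$ be its set of $d$ *deviations*.

**Assumption 2.** *(i) $\alpha_j(\sigma)\neq0$ for every deterministic $\sigma$ and every $j\in\mathcal J_\sigma$. (ii) If $\pi\in\Pi$ and $\pi(a|s)\alpha_{sa}(\pi)=0$ for all $(s,a)$, then $\pi$ is deterministic.*

Part (ii) implies that $V$ has no stationary point. The next lemma shows that the assumption is generic. We write $V^\pi,Q^\pi,A^\pi$ for the infinite-horizon value, action-value and advantage functions, and $D^\pi(s)=\sum_{t\ge0}\gamma^t\mathbb P_\pi(s_t=s)$.

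**Lemma 2.** *Call the MDP tie-free if $A^\sigma(s,a)\ne0$ for every deterministic $\sigma$ and $(s,a)\in\mathcal J_\sigma$. This holds for almost every reward function. A tie-free MDP satisfying Assumption 1 satisfies Assumption 2 for all large $H$.*

*Proof.* The quantity $A^\sigma(s,a)$ is linear in $r$, with coefficient one on $r(s,a)$. This proves the first claim.

As $H\to\infty$, $\alpha_{sa}(\pi)\to D^\pi(s)A^\pi(s,a)$ uniformly on $\Pi$, and $D^\pi(s)\ge\rho(s)$. Hence each $\sigma$ has a fixed open neighborhood on which $\alpha_j\ne0$ for all $j\in\mathcal J_\sigma$ and all large $H$. This gives (i), and gives (ii) within these neighborhoods.

Suppose that $\pi(a|s)A^\pi(s,a)=0$ for all $(s,a)$. By the Bellman equation, any deterministic $\sigma$ in the support of $\pi$ has $V^\sigma=V^\pi$, and so $A^\sigma=A^\pi$. Since the MDP is tie-free, $\pi=\sigma$. Compactness and uniform convergence now give (ii) outside the neighborhoods. □

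### 3.1 Stationary Points of Tabular Softmax

Fix $\sigma$ and $j=(s,a)\in\mathcal J_\sigma$, and abbreviate $b_s=b_s(\sigma)$ and $\alpha_j=\alpha_j(\sigma)$. Let $\mathcal T_j$ be the set of trajectories that deviate from $\sigma$ exactly once, and do so by $j$. In (3), move mass $t$ from $\sigma(s)$ to $a$, divide by $t$, and let $t\to0$. This gives the second of the identities

$$\nu_j:=\sum_{\tau\in\mathcal T_j}w(\tau)=\sum_{t<H}\mathbb P_\sigma(s_t=s)\in(0,H],\qquad \sum_{\tau\in\mathcal T_j}w(\tau)M_j(\tau)=b_s+\alpha_j. \tag{4}$$

Consider the branching process with mixed Poisson offspring generating function

$$f_j(z)=\sum_{\tau\in\mathcal T_j}\frac{w(\tau)}{\nu_j}\exp\Big((z-1)\frac{\nu_jM_j(\tau)}{b_s}\Big).$$

Its mean is $1+\alpha_j/b_s$, so it is supercritical exactly when the deviation has positive advantage $\alpha_j$. Let $\eta_j$ be its extinction probability, the smallest fixed point of $f_j$ in $[0,1]$, and set

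$$\kappa_j=f_j'(\eta_j).$$

If $\alpha_j\ne0$, Lemma 3 shows that $0<1-\kappa_j\le|\alpha_j|/b_s$, with equality when $\alpha_j<0$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For every sampling scheme, every deterministic $\sigma$ and every sufficiently small neighborhood $U_\sigma$ of $\sigma$ in $\Pi$,*

$$\lim_{n\to\infty}\mathbb EN_n(U_\sigma)=\Lambda_\sigma:=\prod_{j\in\mathcal J_\sigma}\frac{\kappa_j}{1-\kappa_j}.$$

*The expected number outside $\bigcup_\sigma U_\sigma$ is exponentially small in $n$. In particular, $\mathbb EN_n(\Pi)\to\sum_\sigma\Lambda_\sigma$.*

For a bandit with distinct rewards, the best arm $a^*$ contributes $\prod_{a\ne a^*}r(a)/(r(a^*)-r(a))$. For reward-to-go in a tie-free MDP, $b_s\to D^\sigma(s)V^\sigma(s)$ as $H\to\infty$. The contribution of the optimal policy $\sigma^*$ then tends to

$$\prod_s\prod_{a\ne\sigma^*(s)}\frac{Q^*(s,a)}{V^*(s)-Q^*(s,a)} .$$

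This is exponential in $d$ whenever the action gaps are small relative to the values.

### 3.2 Stationary Points of General Parametrizations

Let $B(\theta)=\langle p_\theta,\nabla_\theta^2\ell(\cdot,\theta)\rangle$ be the mean of the empirical Hessian. It is only one term of $\nabla^2V$, the one retained by the second Gauss–Newton method of [17].

**Theorem 2.** *Suppose $\nabla V(\theta^*)=0$ and that $\nabla^2V(\theta^*)$ and $B(\theta^*)$ are invertible. Let $\zeta>0$ be smaller than the least singular value of $B(\theta^*)$. For every sampling scheme and every sufficiently small ball $U$ centered at $\theta^*$,*

$$\lim_{n\to\infty}\mathbb EN_n^\zeta(U)=\frac{|\det B(\theta^*)|}{|\det\nabla^2V(\theta^*)|}.$$

For example, take one state, $H=1$, features $\phi=(1,-1,0,\dots,0)$, the policy $\pi_\theta(a)\propto e^{\theta\phi_a}$ and rewards $|\phi_a|$. With $v=2/|\mathcal A|$, we have $V'(0)=0$, $V''(0)=v(1-v)$ and $B(0)=-v^2$. By Markov's inequality, the probability of any $\zeta$-non-degenerate empirical stationary point near $0$ is at most $2/(|\mathcal A|-2)+o(1)$. Any such point also has negative Hessian, whereas $0$ is a minimum of $V$.

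Thus the correspondence in [1, Theorem 4] fails for the on-policy estimator under every sampling scheme. To have $|\mathcal A|$ parameters, as in [1], add $\|\theta'\|^2/2$ with $\theta'\in\mathbb R^{|\mathcal A|-1}$ to the logits of the two rewarded actions. The ratio is unchanged.

### 3.3 Proof Sketch

By Lemma 1 and (1), only types close to the trajectory law of their own stationary point contribute. Near $\sigma$, a batch with a few deviating trajectories proposes a policy that deviates with probability of order $1/n$. That policy produces an approximately Poisson number of deviations. Summing the probabilities that it reproduces the original ones gives a series that Lagrange inversion evaluates. In Theorem 2, the corresponding sum is a Gaussian Riemann sum. Full proofs are in Appendices B and C.

## 4 Characterizing the Landscape under Fixed Seeds

An expectation could be carried by rare events, and Theorem 1 keeps $H$ and the MDP fixed. We now describe a typical landscape at a finite sample size, for a standard way of sampling from a softmax.

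**Definition 3 (Gumbel-max scheme).** A seed consists of independent standard exponential variables $E_{t,a}$, for $t<H$ and $a\in\mathcal A$, and independent environment noise that drives the initial state and each transition. At time $t$ in state $s$, the policy $\pi\in\Pi$ plays $\arg\min_aE_{t,a}/\pi(a|s)$. The same $n$ independent seeds are used for all policies.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Suppose Assumption 1 holds, $\sigma$ is deterministic, and $\alpha_j\ne0$ for all $j\in\mathcal J_\sigma$. Let $L$ be an upper bound on $|\mathcal S|$, $|\mathcal A|$, $H$, all $1/b_s$ and all $1/|\alpha_j|$. Let $\varepsilon\in(0,1)$, $K=64L^7/\varepsilon$, $n\ge(L/\varepsilon)^{C_0}$, and*

$$\mathcal B_\sigma=\{\pi\in\Pi:\ \pi(a|s)\le (K/n)\,\pi(\sigma(s)|s)\ \text{ for all }(s,a)\in\mathcal J_\sigma\}.$$

*Then the Gumbel-max scheme can be coupled with independent variables $\Gamma_j$, satisfying $\mathbb P(\Gamma_j\ge l)=\kappa_j^l$ for $l=0,1,\dots$, so that with probability at least $1-\varepsilon$*

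$$N_n(\mathcal B_\sigma)=\prod_{j\in\mathcal J_\sigma}\Gamma_j .$$

*On the same event, each of these points is locally attracting for the empirical gradient flow. If zeros of (2) on the boundary of $\Pi$ are also counted, the number in $\mathcal B_\sigma$ is $\prod_j(1+\Gamma_j)$.*

**Corollary 1.** *Fix a tie-free MDP satisfying Assumption 1, and use REINFORCE. Suppose $\sigma$ induces an irreducible chain with stationary law $\mu^\sigma$, and put*

$$c_\sigma=\prod_{(s,a)\in\mathcal J_\sigma}\frac{\mu^\sigma(s)\,V^\sigma(\rho)}{D^\sigma(s)\,|A^\sigma(s,a)|}.$$

*Let $H\to\infty$ with $n\ge H^{2C_0}$, and take $K=64H^8$. Under the Gumbel-max scheme, $N_n(\mathcal B_\sigma)/(c_\sigma H^d)$ converges in distribution to a product of $d$ independent standard exponential variables. Under every scheme, $\liminf \mathbb EN_n(\mathcal B_\sigma)/H^d\ge c_\sigma$.*

The usual choice $H\asymp\log n$, which brings the truncation bias below the sampling error, therefore yields on the order of $(\log n)^d$ attracting points near every such $\sigma$.

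*Remark 1.* The count can be exponential in the dimension at polynomial sample size. Suppose rewards lie in $[1/2,1]$, and all initial and transition probabilities lie in $[1/(2|\mathcal S|),\,2/|\mathcal S|]$. With $g=\sum_{t<H}\gamma^t$, REINFORCE has $|\alpha_j|\le g/((1-\gamma)|\mathcal S|)$ and $b_s\ge gH/(4|\mathcal S|)$. Hence $1-\kappa_j\le4/((1-\gamma)H)$. If $H\ge8d/((1-\gamma)\varepsilon)$, Theorem 3 and a union bound give $N_n(\mathcal B_\sigma)\ge2^d$ with probability at least $1-2\varepsilon$.

*Remark 2.* These points have logit gaps of order $\log n$, and their Hessian eigenvalues are at most $\mathrm{poly}(L/\varepsilon)/n$ in modulus. A uniform error bound of order $n^{-1/2}$ cannot exclude them, and a fixed threshold $\zeta$ does not detect them. They trap ascent that reuses its seeds. We make no claim about algorithms that draw new seeds at each step.

*Proof of Theorem 3.* Use the coordinates $y_j=n\pi(a|s)/\pi(\sigma(s)|s)$, in which $\mathcal B_\sigma=[0,K]^d$. Let $\tau_1(y),\dots,\tau_n(y)$ be the batch at $y$, and let $\beta_s(y)=\frac1n\sum_iM_{s\sigma(s)}(\tau_i(y))$. If all $\beta_s(y)$ are positive, then by (2) the point $y$ is stationary exactly when

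$$\sum_iM_j(\tau_i(y))=\beta_s(y)\,y_j\quad\text{for all }j=(s,a)\in\mathcal J_\sigma. \tag{5}$$

In each of the first four steps we discard an event of probability at most $\varepsilon/4$.

**Step 1: Poisson coupling.** The *base* of a seed is the trajectory obtained from its environment noise by following $\sigma$. Call $(t,a)$, with $a\ne\sigma(s_t)$, an *alarm* along a trajectory if its *level* $nE_{t,a}/E_{t,\sigma(s_t)}$ is at most $K$. The *detour* of an alarm on the base is the trajectory obtained by playing $a$ at time $t$ and following $\sigma$ otherwise. A seed is *bad* if its base has two alarms, or has an alarm whose detour has a later alarm.

Action $a$ beats $\sigma(s)$ exactly when its level is below $y_{sa}$. So a seed that is not bad produces its base at every $y\in[0,K]^d$, with one exception. If it has an alarm with detour in $\mathcal T_j$, it produces that detour whenever $y_j$ exceeds the level.

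Put $u=K/n$ and $v=H|\mathcal A|u$. Given the environment noise, any specified alarm has probability at most $u$. Any specified pair has probability at most $u^2$ at different times, and at most $u^2\,\mathbb EE_{t,\sigma(s_t)}^2=2u^2$ at the same time. Thus the expected number of pairs is $O(v^2)$, and a seed is bad with probability $O(v^2)$.

The points (level, detour) of the alarms on one base form a point process on $[0,K]\times\bigcup_j\mathcal T_j$. Its mean measure is $n^{-1}w(\tau)(1+y/n)^{-2}dy$, which is within $O(v^2)$ of $n^{-1}w(\tau)\,dy$ in total variation. For any point process, the law restricted to one-point configurations differs from the mean measure by at most the expected number of ordered pairs. So this process is within $O(v^2)$, in total variation, of a Poisson process of intensity $n^{-1}w(\tau)\,dy$.

Now superpose the $n$ seeds. Except with probability $O(nv^2)=O(L^4K^2/n)\le\varepsilon/4$, no seed is bad and the alarms coincide with a Poisson process of intensity $w(\tau)\,dy$. Extend that process independently to $[0,\infty)$. Let $Z_j(y)$ be the sum of $M_j(\tau)$ over its points with $\tau\in\mathcal T_j$ and level at most $y$.

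The $Z_j$ are independent compound Poisson processes, and the left side of (5) equals $Z_j(y_j)$. We may ignore points at which a coordinate equals a level, because the candidates $T(q)$ form a finite deterministic set and the levels have continuous laws. Define

$$\Gamma_j=\#\{y>0:Z_j(y)=b_sy\}.$$

By Lemma 3(c), these variables have the required laws.

**Step 2: No late zeros.** By (4), $Z_j(y)-(b_s+\alpha_j)y$ is a martingale. Its variance is at most $H^3y$, since $\nu_j\le H$ and $M_j\le H$ on $\mathcal T_j$. Apply Kolmogorov's inequality on each block $[2^iK,2^{i+1}K]$. Except with probability $\sum_j16H^3/(\alpha_j^2K)\le\varepsilon/4$, we obtain

$$|Z_j(y)-b_sy|>|\alpha_j|y/2\quad\text{for all }j\text{ and all }y\ge K. \tag{6}$$

**Step 3: Margins.** Let $h=\varepsilon/(32L^4K)$. We require that

$$|\xi-Z_j(\xi-)/b_s|>h\quad\text{and}\quad|\xi-Z_j(\xi)/b_s|>h \tag{7}$$

at every jump time $\xi\le K$ of every $Z_j$. The path $y-Z_j(y)/b_s$ has slope one between jumps. Before time $K$, it therefore spends expected time at most $2h(1+\nu_jK)$ in any given interval of length $2h$. By the Mecke formula for Poisson processes, the expected number of violations of (7) is at most $\sum_j4h\nu_j(1+\nu_jK)\le8L^4Kh=\varepsilon/4$.

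**Step 4: Denominators.** The average of $M_{s\sigma(s)}\le H^2$ over the bases has mean $b_s$. Only seeds with an alarm on their base can change this average. Hence

$$\mathbb E\sup_{y\in[0,K]^d}|\beta_s(y)-b_s|\le H^2/\sqrt n+H^3|\mathcal A|K/n .$$

Recall that $b_s\ge1/L$. If $C_0$ is large enough, Markov's inequality and a union bound show that, except with probability $\varepsilon/4$,

$$|b_s/\beta_s(y)-1|\le h/(2K)\quad\text{for all }s\text{ and all }y\in[0,K]^d. \tag{8}$$

In particular, all batches in $\mathcal B_\sigma$ visit every state.

**Step 5: Counting.** The jump times cut $[0,K]^d$ into cells $\prod_jI_j$. On each cell the batch is constant, so $Z_j$ and $\beta_s$ take constant values $z_j$ and $\beta_s$. By (5), the cell contains a solution if and only if $z_j/\beta_s\in I_j$ for every $j$, and the solution is then unique.

We claim that $z_j/\beta_s\in I_j$ if and only if $z_j/b_s\in I_j$. This is clear when $z_j=0$. Otherwise, each endpoint of $I_j$ is a jump time or $K$. By (7), and by (6) together with $|\alpha_j|K/(2b_s)\ge K/(2L^3)>h$, the point $z_j/b_s$ is more than $h$ away from both endpoints. If either ratio lies in $I_j$, then (8) gives $z_j/b_s\le2K$, so the two ratios differ by at most $h$. This proves the claim.

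The condition $z_j/b_s\in I_j$ involves only the $j$th coordinate. The solutions are therefore in bijection with $\prod_j\{y\in[0,K]:Z_j(y)=b_sy\}$. By (6), this set has $\prod_j(1+\Gamma_j)$ elements. Exactly $\prod_j\Gamma_j$ of the solutions have all $z_j>0$, and these are the ones in $\Pi^\circ$. Each of them lies in the interior of its cell. There the empirical gradient is the gradient of a function of $\theta$ with negative definite Hessian, so the point is non-degenerate and attracting. □

*Proof of Corollary 1.* For REINFORCE, $b_s=\mathbb E_\sigma[R\cdot\#\{t<H:s_t=s\}]$. The ergodic theorem and bounded convergence give $b_s/H\to\mu^\sigma(s)V^\sigma(\rho)$. Also $\alpha_j\to D^\sigma(s)A^\sigma(s,a)\ne0$.

The quantities $\nu_jM_j/b_s\le H/((1-\gamma)b_s)$ stay bounded on $\mathcal T_j$. Lemma 3(a) therefore gives $1-\kappa_j\sim|\alpha_j|/b_s\to0$. It follows that $\prod_j(1-\kappa_j)^{-1}\sim c_\sigma H^d$, and that each $(1-\kappa_j)\Gamma_j$ converges in distribution to a standard exponential variable. Apply Theorem 3 with $L=H$ and $\varepsilon=1/H$. The last claim follows from Fatou's lemma and Lemma 1. □

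## 5 Conclusion

The expected number of stationary points of an on-policy gradient estimator is determined without specifying a coupling. For tabular softmax it stays positive in the limit, although the population objective has no stationary point. Under fixed seeds, the count near a deterministic policy factors into one geometric variable for each unused action, and for REINFORCE it grows like $H^{|\mathcal S|(|\mathcal A|-1)}$. The tabular proofs use positive weights $W_t$, so they do not cover baselines that make the weights change sign. The count in that case remains open.

## A Technical Lemma

Fix $\sigma$ and $j=(s,a)\in\mathcal J_\sigma$. For a vector $k$ of nonnegative integers indexed by $\mathcal T_j$, put

$$x(k)=\sum_\tau \frac{k_\tau M_j(\tau)}{b_s},\qquad P_j(k)=\prod_{\tau\in\mathcal T_j}e^{-x(k)w(\tau)}\frac{(x(k)w(\tau))^{k_\tau}}{k_\tau!}.$$

**Lemma 3.** *Suppose Assumption 1 holds and $\Delta:=\alpha_j/b_s\ne0$.*

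*(a) We have $0<\kappa_j<1$ and $1-\kappa_j\le|\Delta|$, with equality if $\Delta<0$. If $\nu_jM_j/b_s\le c$ on $\mathcal T_j$, then $1-\kappa_j=|\Delta|+O_c(\Delta^2)$.*

*(b) $\sum_{k\ne0}P_j(k)=\kappa_j/(1-\kappa_j)$.*

*(c) Let $Z$ be the compound Poisson process with jumps of size $M_j(\tau)$ at rate $w(\tau)$, for $\tau\in\mathcal T_j$. Then $\Gamma=\#\{y>0:Z(y)=b_sy\}$ satisfies $\mathbb P(\Gamma\ge l)=\kappa_j^l$.*

*Proof.* Drop the subscript $j$. Let $X=\nu M(\tau)/b_s$, with $\tau$ drawn from $w/\nu$ on $\mathcal T_j$. Then $f(z)=\mathbb Ee^{(z-1)X}$ and $f'(1)=1+\Delta$.

(a) Since $X>0$, all derivatives of $f$ are positive. If $\Delta<0$, then $\eta=1$ and $\kappa=1+\Delta$. If $\Delta>0$, strict convexity gives $\eta<1$ and $\kappa<1$. Because $f'$ is convex, the trapezoid rule gives

$$0=\int_\eta^1(f'-1)\le\tfrac12(1-\eta)(\kappa-1+\Delta),$$

so $1-\kappa\le\Delta$. If also $X\le c$, then $f''\ge e^{-c}$ and $f'''\le c^3$ on $[0,1]$. Taylor expansion at $1$ gives $1-\eta\le2e^c\Delta$. The trapezoid error is at most $c^3(1-\eta)^3/12$, so $\kappa-1+\Delta=O_c(\Delta^2)$.

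(b) Let $S_l$ be a sum of $l$ independent copies of $X$. By the multinomial theorem, the terms with $\sum_\tau k_\tau=l$ add up to $\mathbb E[e^{-S_l}S_l^l]/l!$. This is the coefficient $[z^l]f(z)^l$.

For $0<t<1$, Rouché's theorem shows that $z-tf(z)$ has a single zero $\eta_t$ in the unit disk. By the intermediate value theorem it lies in $(0,\eta)$. Therefore

$$\sum_{l\ge0}t^l[z^l]f(z)^l=\frac1{2\pi i}\oint_{|z|=1}\frac{dz}{z-tf(z)}=\frac1{1-tf'(\eta_t)} .$$

As $t\uparrow1$, $\eta_t\to\eta$. By monotone convergence, the series at $t=1$ equals $1/(1-\kappa)$. Subtract the term $l=0$.

(c) The variable $\Gamma$ counts the vectors $k\ne0$ for which the jump counts on $[0,x(k)]$ equal $k$. So $\mathbb E\Gamma=\kappa/(1-\kappa)$ by (b). The zeros of $Z(y)-b_sy$ are locally finite, and the strong Markov property at successive zeros gives $\mathbb P(\Gamma\ge l)=\mathbb P(\Gamma\ge1)^l$. The mean then forces $\mathbb P(\Gamma\ge1)=\kappa$. □

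## B Proof of Theorem 1

Let $\delta>0$ be small. Implied constants and $c>0$ depend only on the MDP and $H$.

**Localization.** There is $\delta'>0$ such that, for $\pi\in\Pi$ and any distribution $q$, the conditions $G(q,\pi)=0$ and $\|q-p_\pi\|<\delta'$ imply $\|q-p_\sigma\|\le\delta$ for some deterministic $\sigma$. Otherwise, compactness would give a non-deterministic $\pi$ with $G(p_\pi,\pi)=0$, contradicting Assumption 2(ii).

Each type has at most one non-degenerate zero. By (1), the types that are not within $\delta$ of any $p_\sigma$ contribute at most $(n+1)^{|\mathcal T|}e^{-n\delta'^2/2}$ to the sum in Lemma 1. The map $T$ is smooth near $p_\sigma$, and $T(p_\sigma)=\sigma$. This proves the claim about points outside the neighborhoods. It also shows that, for all small $\delta$,

$$\mathbb EN_n(U_\sigma)=o(1)+\sum_{q:\ \|q-p_\sigma\|\le\delta,\ T(q)\in\Pi^\circ}\mathrm{Mult}(q;p_{T(q)}). \tag{9}$$

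**Removing the non-deviating trajectories.** For a type in (9), let $k$ be the restriction of $nq$ to trajectories with at least one deviation. Its total is $|k|=O(\delta n)$. For $j=(s,a)\in\mathcal J_\sigma$, put $x_j=\sum_\tau k_\tau M_j(\tau)/b_s$. The weights $W_t$ are positive, so $\max_jx_j\asymp|k|$, and $T(q)\in\Pi^\circ$ exactly when all $x_j>0$.

Let $\pi_k$ be the policy that plays each deviation $j$ with probability $x_j/n$. Then

$$\frac{T(q)(a|s)}{\pi_k(a|s)}=\frac{b_s}{\langle q,M_s\rangle}=1+O(\delta),\qquad \frac{T(q)(\sigma(s)|s)}{\pi_k(\sigma(s)|s)}=1+O\Big(\frac{\delta|k|}n\Big).$$

A batch of type $q$ has at most $H|k|$ deviating steps and at most $Hn$ other steps. Hence $\mathrm{Mult}(q;p_{T(q)})=e^{O(\delta|k|)}\,\mathrm{Mult}(q;p_{\pi_k})$. The policy $\pi_k$ depends on $q$ only through $k$, so the sum in (9) equals

$$\sum_{k:\ \text{all }x_j>0}e^{O(\delta|k|)}P^{(n)}(k). \tag{10}$$

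Here $P^{(n)}(k)$ is the probability that a batch from $\pi_k$ has deviating counts $k$ and type within $\delta$ of $p_\sigma$. We set it to zero if $k$ does not arise in (9).

**Uniform bound.** Choose $j$ with the largest $x_j$. On the event defining $P^{(n)}(k)$, we have $\sum_iM_j(\tau_i)=b_sx_j$. By (3), the mean of this sum under $\pi_k$ is $x_j(b_s+\alpha_j+O(\delta))$. The summands are independent, nonnegative and bounded, so the variance is $O(x_j)$. For small $\delta$, the deviation from the mean is at least $|\alpha_j|x_j/2$. Bernstein's inequality gives

$$P^{(n)}(k)\le2e^{-c|k|}. \tag{11}$$

**Limit.** Fix $k$ and let $n\to\infty$. Then $np_{\pi_k}(\tau)\to x_jw(\tau)$ for $\tau\in\mathcal T_j$, and $np_{\pi_k}(\tau)\to0$ if $\tau$ has two or more deviations. The type converges to $p_\sigma$ in probability.

By the Poisson limit theorem, $P^{(n)}(k)$ converges to a limit $P(k)$. This limit is zero unless $k$ is supported on $\bigcup_j\mathcal T_j$. In that case $P(k)=\prod_jP_j(k^{(j)})$, where $k^{(j)}\neq0$ is the restriction of $k$ to $\mathcal T_j$.

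By (10), (11) and dominated convergence, the lower and upper limits of $\mathbb EN_n(U_\sigma)$ lie between $\sum_ke^{-C\delta|k|}P(k)$ and $\sum_ke^{C\delta|k|}P(k)$, for a constant $C$ and all small $\delta$. These lower and upper limits do not depend on $\delta$. Letting $\delta\to0$ and using Lemma 3(b), we obtain

$$\lim_{n\to\infty}\mathbb EN_n(U_\sigma)=\prod_j\sum_{k\ne0}P_j(k)=\prod_j\frac{\kappa_j}{1-\kappa_j}.\qquad\square$$

## C Proof of Theorem 2

Write $p^*=p_{\theta^*}$, $B=B(\theta^*)$, $m=|\mathcal T|$ and $E=\{z\in\mathbb R^{\mathcal T}:\sum_\tau z_\tau=0\}$. The implicit function theorem gives a ball $U_0$ around $\theta^*$, a ball $Q\subset p^*+E$ of radius $\delta$ around $p^*$, and a $C^2$ map $\vartheta:Q\to U_0$. For $q\in Q$, the point $\vartheta(q)$ is the only zero of $G(q,\cdot)$ in $U_0$, and it is $\zeta$-non-degenerate.

Let $\Phi(q)=p_{\vartheta(q)}$. Its derivative at $p^*$ is the map $\Phi'z=-Dp_{\theta^*}\,B^{-1}G(z,\theta^*)$ on $E$. Differentiating $G(p_\theta,\theta)=\nabla V(\theta)$ gives $\nabla^2V(\theta^*)=B+F$, where $Fv=G(Dp_{\theta^*}v,\theta^*)$. By Sylvester's determinant identity,

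$$\det(I-\Phi')=\det(I+B^{-1}F)=\frac{\det\nabla^2V(\theta^*)}{\det B}\ne0. \tag{12}$$

Shrink $\delta$ so that, on $Q$, the entries of $q$ are bounded away from zero and $\|q-\Phi(q)\|\ge c\|q-p^*\|$ for some $c>0$. Take $U\subseteq U_0$ so small that $\|p_\theta-p^*\|\le\delta/2$ on $U$.

First consider types outside $Q$. The third derivatives of $\ell$ are bounded on $U$. By Taylor's theorem, distinct $\zeta$-non-degenerate zeros of $G(q,\cdot)$ are separated by a distance that does not depend on $q$. Their number in $U$ is thus uniformly bounded. By (1), these types contribute $O((n+1)^me^{-n\delta^2/8})$ to the sum in Lemma 1.

For types in $Q$, write $q=p^*+z/\sqrt n$. Stirling's formula and (1) give, uniformly,

$$\mathrm{Mult}(q;\Phi(q))=(1+o(1))\,(2\pi n)^{-(m-1)/2}\prod_\tau q_\tau^{-1/2}\;e^{-n\mathrm{KL}(q\|\Phi(q))}.$$

The exponent $n\,\mathrm{KL}(q\|\Phi(q))$ is at least $c^2\|z\|^2/2$. Locally uniformly in $z$, it converges to $\frac12\sum_\tau((I-\Phi')z)_\tau^2/p^*_\tau$, and the constraint $\vartheta(q)\in U$ eventually holds.

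Use the first $m-1$ entries as coordinates on $E$. The points $z$ then lie on a translated lattice of cell volume $n^{-(m-1)/2}$. Let

$$\varphi(z)=(2\pi)^{-(m-1)/2}\prod_\tau(p^*_\tau)^{-1/2}\exp\Big(-\frac12\sum_\tau \frac{z_\tau^2}{p^*_\tau}\Big)$$

be the probability density in the multinomial central limit theorem. By dominated convergence,

$$\mathbb EN_n^\zeta(U)\to\int_E\varphi((I-\Phi')z)\,dz=\frac1{|\det(I-\Phi')|}.$$

Equation (12) completes the proof. □
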